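# What Extra Streams Buy: The Depth–Conditioning Law of Wide Static Hyper-Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-connections widen the skip path of a network to $n$ streams in order to ease the conflict between expressivity and stability. We determine how far it can be eased at initialisation and infinite width, for input-independent mixers and gates and independent Gaussian-type branches such as ReLU MLPs. Expressivity is measured by the effective depth $D$, the mean number of branches that a gradient path traverses. Stability is measured by the condition number $\kappa$ of the limiting Jacobian spectrum on all streams. Over all mixers, gates and numbers of blocks, the least $\kappa$ compatible with at most $n$ streams and effective depth at least $D\ge1$ satisfies

$$\log\kappa^\ast=\tfrac32\log D+D/n+O\big(1+\sqrt{D/n}\big),$$

uniformly in $n$ and $D$. Streams therefore reduce the cost of depth from exponential to $D^{3/2}$, and no further. With uniform gates, orthogonal mixers attain this law, whereas bistochastic mixers need $\kappa\ge e^{D-1/2}$ for every $n$. With one-hot gates, identity mixers already attain it.

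## 1 Introduction

Gradients in a deep network vanish or explode when the singular values of its input–output Jacobian spread. Dynamical isometry asks that they stay together (Saxe et al., 2014; Pennington et al., 2017). Residual networks achieve it by scaling their branches down (Tarnowski et al., 2019).

**The price of stability.** Small branches also make a network shallow. Most of its gradient travels along paths that skip nearly every branch (Veit et al., 2016). Everett (2026) observes that lengthening these paths degrades the Jacobian spectrum.

**Multi-stream stacks.** Hyper-connections (Zhu et al., 2024) keep $n$ streams of width $p$, stored as $x_\ell\in\mathbb R^{n\times p}$. Block $\ell$ reads them through a gate $v_\ell\in\mathbb R^n$, applies a branch $F_\ell$, writes through a gate $u_\ell\in\mathbb R^n$, and mixes the streams by $A_\ell\in\mathbb R^{n\times n}$:

$$x_\ell=A_\ell x_{\ell-1}+u_\ell\,F_\ell(x_{\ell-1}^\top v_\ell)^\top,\qquad \ell=1,\dots,S.\tag{1}$$

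Xie et al. (2025) take the mixers bistochastic. Sengupta, Wang and Brunswic (2026) take them orthogonal, and compute the Jacobian spectrum of a given stack by operator-valued free probability. Their motivation is the tradeoff between expressivity and stability, but their theory quantifies only stability.

**Open questions.** This leaves the tradeoff itself undetermined.

1. *How much effective depth can $n$ streams support at a given condition number?*
2. *Do sufficiently many streams remove the tradeoff?*
3. *When does the choice of mixer matter?*

**The law.** We work with static mixers and gates, in the infinite-width model of Section 2. Fix a branch law satisfying hypothesis (H) of that section. Let $\kappa^\ast(n,D)$ be the infimum of the Jacobian condition number over all stacks with at most $n$ streams and effective depth at least $D$. The mixers, the gates and the number of blocks are unrestricted.

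**Theorem 1.1 (Depth–conditioning law).** *For all $n\ge1$ and $D\ge1$,*

$$\kappa^\ast(n,D)=D^{3/2}\exp\Big(\frac Dn+O\big(1+\sqrt{D/n}\big)\Big),$$

*where the implied constant depends only on the branch law.*

**Contributions.** **First**, we answer the first question with the exact rate. For fixed $n$ and large $\kappa$, the largest effective depth is $(1+o(1))\,n\log\kappa$: each stream buys one unit of depth per $e$-fold of conditioning. **Second**, the answer to the second question is no. For $n\ge D$ the optimum is $\Theta(D^{3/2})$, so further streams gain only a constant factor. **Third**, we separate orthogonal from bistochastic mixers exponentially when the gates are uniform, or nonnegative with soft reads. The separation disappears when gates may select single streams (Section 3). **Fourth**, for ReLU branches we identify $D$ with the leading nonlinear coefficient of the stack's kernel. The law thus constrains the function that the stack computes.

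## 2 Depth and Conditioning of a Stack

**Model.** As $p\to\infty$, the Jacobian of (1) is described by

$$J=Y_S\cdots Y_1,\qquad Y_\ell=A_\ell\otimes1+u_\ell v_\ell^\top\otimes X_\ell.\tag{2}$$

The branch Jacobians $X_\ell$ lie in a von Neumann algebra with a faithful normal tracial state $\tau$. This is the frozen-gate model of Sengupta et al. (2026). We absorb the branch scale into $u_\ell$ and assume throughout:

> **(H)** The $X_\ell$ are $\ast$-free, $R$-diagonal and not invertible, with $\tau(X_\ell^\ast X_\ell)=1$ and $\tau\big((X_\ell^\ast X_\ell)^2\big)\ge2$.

An element is $R$-diagonal if multiplying it by a free Haar unitary preserves its $\ast$-distribution. Hypothesis (H) holds for independent Gaussian linear branches and ReLU MLPs (Appendix E).

The *condition number* is $\kappa=\|J\|\,\|J^{-1}\|$, with $\kappa=\infty$ if $J$ is not invertible. It is the ratio of the two edges of the limiting singular value law.

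### 2.1 Effective depth

Expanding (2) gives $J=\sum_{\omega}M_\omega\otimes X_\omega$. Here the *path* $\omega\subseteq\{1,\dots,S\}$ is the set of branches traversed, $X_\omega$ is their ordered product, and $M_\omega\in\mathbb R^{n\times n}$. The $X_\omega$ are orthonormal for $\tau$, so the gradient energy splits over paths:

$$Z:=(\operatorname{tr}\otimes\tau)(J^\ast J)=\sum_\omega\|M_\omega\|_F^2 .$$

**Definition 2.1.** For $J\neq0$, draw a path with probability $\|M_\omega\|_F^2/Z$. The *effective depth* is $D=\mathbb E|\omega|$.

A plain network of $S$ blocks has $D=S$. A residual network with branch scales $\sigma_\ell$ has $D=\sum_\ell\sigma_\ell^2/(1+\sigma_\ell^2)$.

**Proposition 2.2 (Depth is nonlinearity).** *Let the branches be the Gaussian ReLU MLPs of Appendix E. Take inputs with $xx^\top=x'x'^\top=pI$ and $xx'^\top=p\cos\theta\,I$, where $0\le\theta\le\pi$. Let $\mathcal K(\theta)$ be the infinite-width cosine between their outputs. Then*

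$$0\le\mathcal K(\theta)-\cos\theta\le\frac{D\theta^3}{3\pi},\qquad \lim_{\theta\to0}\frac{\mathcal K(\theta)-\cos\theta}{\theta^3}=\frac D{3\pi}.$$

A linear stack has $\mathcal K(\theta)=\cos\theta$. A ReLU stack departs from it, to leading order, exactly as a plain ReLU network of depth $D$ does.

### 2.2 What depth costs

Let $m_{\pm1}=\frac1n(\operatorname{tr}\otimes\tau)\big((J^\ast J)^{\pm1}\big)$.

**Theorem 2.3 (Lower bounds).** *Under (H), every $n$-stream stack with $\kappa<\infty$ satisfies*

1. $D\le\frac n2\log(m_1m_{-1})+\frac12\le n\log\kappa+\frac12$;
2. $\kappa\ge\frac1{14}\,D^{3/2}\exp\big((\sqrt{D/n}-5)_+^2\big)$.

By part 1, the exponential cost is already visible in two moments of the spectrum.

The proof is in Appendix B. It follows three $n\times n$ covariances along the stack: those of the forward signal, of the gradient, and of the inverse Jacobian. Up to a boundary term, each unit of depth adds two units to the combined log-determinant of the first and the third. This gives part 1. Part 2 needs two further facts. Volume gained below a threshold of order $n$ yields little depth, which costs a factor of about $n$. The fourth moment of $J$ then costs a factor $\sqrt D$.

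A deployed network embeds one vector into the streams and reads one vector out. For unit vectors $a,b\in\mathbb R^n$, define $D_{ab}$ as in Definition 2.1, with path weights $(b^\top M_\omega a)^2$ and total weight $Z_{ab}$.

**Proposition 2.4 (Embedding and readout).** *Under (H), suppose that $\kappa<\infty$ and that the end-to-end gain $\sqrt{Z_{ab}}$ is at least the smallest singular value $1/\|J^{-1}\|$. Then*

$$\kappa^2\ge\tfrac18D_{ab}\,e^{D_{ab}/(16n)}.$$

### 2.3 The relay

The matching construction is a *relay*. Each stream in turn runs a short residual network, and then passes its result through one more branch to the next stream. The gain of this link is set just above the critical value, so that a typical path crosses almost all streams.

**Theorem 2.5 (Upper bound).** *Let all branches have one law $X$ satisfying (H). For all $n\ge1$ and $D\ge1$ there is a stack with at most $n$ streams, identity mixers, nonnegative one-hot gates and $O(D+D^2/n)$ blocks, whose effective depth is at least $D$ and whose condition number satisfies*

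$$\kappa\le C\,D^{3/2}\exp\big(D/n+C\sqrt{D/n}\big).$$

*The constant $C$ depends only on $\|X\|$.*

Here "one-hot" means supported on one stream. The proof is in Appendix C. Theorem 1.1 follows from Theorem 2.5 and Theorem 2.3(2), since the bound in the latter is nondecreasing in $D$ and nonincreasing in $n$.

## 3 Mixers and Gates

Call the gates *uniform* if every $u_\ell$ and $v_\ell$ is a multiple of $\mathbf 1$.

**Theorem 3.1 (Separation of mixer families).** *Assume (H).*

1. *Theorem 2.5 also holds with orthogonal mixers and uniform positive gates.*
2. *If the gates are uniform and $A_\ell\mathbf 1=A_\ell^\top\mathbf 1=\mathbf 1$ for all $\ell$, then $\kappa\ge e^{D-1/2}$ for every $n$.*
3. *Let the mixers be bistochastic and the write gates nonnegative. Let each read gate have positive entries within a factor $\Gamma$ of one another. Then $\kappa\ge\exp\big((D-2)/(2\Gamma^4)\big)$ for every $n$.*

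The proof is in Appendix D. Three consequences follow.

- *Under uniform gates, orthogonality gives an exponential gain.* With $n\ge D$, orthogonal mixers reach $\kappa=O(D^{3/2})$, while bistochastic mixers need $e^{D-1/2}$.
- *Under uniform gates, the gain requires moving $\mathbf 1$.* Part 2 also covers orthogonal mixers that fix $\mathbf 1$, such as the Cayley–Perron mixer of Sengupta et al. (2026). An isometric skip path is therefore not sufficient.
- *Selective gates can replace mixing.* The relay uses identity mixers, which are bistochastic. So the bound on $\Gamma$ in part 3 cannot be dropped.

## 4 Related Work

**Hyper-connections.** Sengupta et al. (2026) derive the nested second-moment recursion on which we build, and the splitting used in Theorem 3.1(2). They show that products of uniformly positive bistochastic mixers collapse. Li, Sha and Yang (2026) give rates for this collapse and classify the mean-preserving mixers that avoid it. Neither paper bounds the depth available at a given conditioning. Empirical studies examine larger stream counts (Zhang et al., 2026), usable depth (Wang et al., 2026), and selective routing with near-identity mixing (Zhao et al., 2026).

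**Paths and spectra.** The path picture is due to Veit et al. (2016). The closest work is Everett (2026), who measures a differently weighted mean path order against Jacobian rank in single-stream networks. Pennington et al. (2017) and Tarnowski et al. (2019) compute the spectra of plain and residual networks, and the exponential cost for a standard residual network can be read from the latter. To our knowledge, no earlier work determines the optimum over multi-stream stacks. Proposition 2.2 extends a plain-network kernel expansion (Cho and Saul, 2009; Bietti and Bach, 2021).

**Methods.** Our first determinant estimate is a variant of the elliptical potential argument from least squares (Lai and Wei, 1982). The norm estimates for the relay rest on Kemp and Speicher (2007). The exponent $3/2$ also governs the resolvent of a single $R$-diagonal operator (Haagerup, Kemp and Speicher, 2010), which is the analogue of a plain chain of streams. Theorem 2.3 shows that no other stack improves it.

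## 5 Limitations

**Scope.** The results concern initialisation and static gates, and say nothing about the trained loss. They describe the limiting spectral law. The lower bounds pass to wide finite networks, but the upper bound does not exclude finite-width outliers. Attention is not covered. We do not know whether the error term $\sqrt{D/n}$ is optimal.

**Untied weights.** The law fails if branches may be reused, because a stack can then uncompute as in Bennett (1973). Let $m$ blocks of gain $\Lambda$ pass a signal back and forth between streams 1 and 2. Copy the result to stream 3 through a branch $X_0$ of gain $\Lambda^{-m}$. Then repeat the $m$ blocks in reverse order with gain $-\Lambda$. As $\Lambda\to\infty$,

$$J\to I+e_3e_1^\top\otimes X_0X_m\cdots X_1 .$$

This operator has mean degree $(m+1)/4$, and $\kappa=O(m)$ by (F3) below.

## 6 Conclusion

For wide static stacks with independent Gaussian-type branches, effective depth $D$ on $n$ streams costs a condition number of about $D^{3/2}e^{D/n}$. The optimum is reached by moving the computation from one stream to the next. Either selective gates or orthogonal mixers can do this. The corresponding laws for tied weights and for trained networks remain open.

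## A Overview and notation

**Map.** Appendix B proves Theorem 2.3 and Proposition 2.4. Appendix C proves Theorem 2.5, and Appendix D proves Theorem 3.1. Appendix E treats ReLU branches.

**Notation.** We write $\mathsf E=\mathrm{id}_n\otimes\tau$, and $\preceq$ for the semidefinite order. The trace $\operatorname{tr}$ is unnormalised. The norm $\|\cdot\|_2$ is the $L^2$ norm of $\tau$ or of $\operatorname{tr}\otimes\tau$.

**Cited facts.**

- **(F1)** If $\tau(X)=0$ and $X$ is $\ast$-free from $\{a,b\}$, then $\tau(aXb)=0$ and $\tau(X^\ast aXb)=\|X\|_2^2\,\tau(a)\tau(b)$ (Nica and Speicher, 2006).
- **(F2)** Let $X$ be $R$-diagonal. Then $e^{i\theta}X$ has the same $\ast$-distribution as $X$, and $\|X^m\|_2=\|X\|_2^m$. The product of $X$ with a $\ast$-free element is $R$-diagonal. If $X$ is not invertible, its spectrum is the closed disc of radius $\|X\|_2$ (Haagerup and Larsen, 2000; Nica and Speicher, 2006).
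- **(F3)** Let $g$ be a homogeneous polynomial of degree $m\ge1$, without adjoints, in $\ast$-free copies of an $R$-diagonal $X$ with $\|X\|_2=1$. Then $\|g\|\le2^{10}\sqrt e\,\|X\|^2\sqrt m\,\|g\|_2$ (Kemp and Speicher, 2007, Theorem 1.3).

By (F1) and (F2), the monomials $X_S^{m_S}\cdots X_1^{m_1}$ are orthonormal, and so are those in the reverse order. We also use that a left-invertible element of a finite von Neumann algebra is invertible.

## B Lower bounds

Assume $\kappa<\infty$ and $D>0$.

### B.1 Removing the mixers

Since $J$ is invertible, $Y_1$ is left-invertible and hence invertible. By induction, so is every $Y_\ell$.

Suppose $A_\ell z=0$ with $z\ne0$. Then $Y_\ell(z\otimes\xi)=(v_\ell^\top z)\,u_\ell\otimes X_\ell\xi$. As $X_\ell$ is not bounded below, neither is $Y_\ell$, a contradiction. So every mixer is invertible.

Put $B_\ell=A_\ell\cdots A_1$ and $B=B_S$. Replace $u_\ell$ by $B_\ell^{-1}u_\ell$ and $v_\ell$ by $B_{\ell-1}^\top v_\ell$. In terms of the new gates,

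$$J=B\hat J_S,\qquad \hat J_\ell=\hat Y_\ell\cdots\hat Y_1,\qquad \hat Y_\ell=I+u_\ell v_\ell^\top\otimes X_\ell.\tag{3}$$

Discard blocks with $v_\ell=0$, and let $c_\ell=v_\ell^\top u_\ell$. Invertibility of $\hat Y_\ell$ is equivalent to that of $1+c_\ell X_\ell$, so $|c_\ell|<1$ by (F2). Moreover

$$\hat Y_\ell^{-1}=I-u_\ell v_\ell^\top\otimes X_\ell',\qquad X'_\ell=\sum_{m\ge1}(-c_\ell)^{m-1}X_\ell^m.\tag{4}$$

Here $\tau(X'_\ell)=0$ and $\|X'_\ell\|_2^2=(1-c_\ell^2)^{-1}\ge1$.

For the rest of this appendix, rescale $B$ so that $\|J^{-1}\|=1$ and $\|J\|=\kappa$. This changes neither $D$ nor $m_1m_{-1}$.

### B.2 Three covariances

Start from $P_0=W_0=I$ and $Q_S=B^\top B/Z$, and define

$$\begin{aligned}
P_\ell&=P_{\ell-1}+f_\ell\,u_\ell u_\ell^\top,& f_\ell&=v_\ell^\top P_{\ell-1}v_\ell,\\
Q_{\ell-1}&=Q_\ell+q_\ell\,v_\ell v_\ell^\top,& q_\ell&=u_\ell^\top Q_\ell u_\ell,\\
W_\ell&=W_{\ell-1}+w_\ell\,v_\ell v_\ell^\top,& w_\ell&=u_\ell^\top W_{\ell-1}u_\ell .
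\end{aligned}$$

By (F1), $P_\ell=\mathsf E[\hat J_\ell\hat J_\ell^\ast]$. The recursions conserve $\operatorname{tr}(P_\ell Q_\ell)$, which equals $1$ at $\ell=S$. In particular $\operatorname{tr}Q_0=1$. Summing separately over the parts of a path before and after block $\ell$ gives

$$d_\ell:=\Pr(\ell\in\omega)=f_\ell q_\ell,\qquad D=\sum_\ell d_\ell .$$

By (4) and (F1), $\mathsf E[(\hat J_\ell^{-1})^\ast\hat J_\ell^{-1}]$ obeys the recursion of $W_\ell$ with each increment multiplied by $\|X'_\ell\|_2^2\ge1$. Since $\hat J_S^{-1}=J^{-1}B$, we obtain

$$I\preceq W_S\preceq B^\top\mathsf E[(J^{-1})^\ast J^{-1}]B\preceq B^\top B,\qquad \operatorname{tr}P_S\le\operatorname{tr}(P_SW_S)\le Z.\tag{5}$$

**Continuous time.** Give block $\ell$ a time interval of length $c_\ell^{-2}\log(1+c_\ell^2)$, or $1$ if $c_\ell=0$. On this interval set $u=u_\ell$, $v=v_\ell$, and solve

$$\dot P=f\,uu^\top,\qquad \dot Q=-q\,vv^\top,\qquad \dot W=w\,vv^\top,$$

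where $f=v^\top Pv$, $q=u^\top Qu$ and $w=u^\top Wu$.

Because $\dot f=c_\ell^2f$, the integral of $f$ over the interval is $f_\ell$. The same argument applies to $w$, and backwards to $q$. The flow therefore interpolates the three recursions exactly. It also conserves $\operatorname{tr}(PQ)=1$.

Integrating over the whole stack, put

$$\bar D=\int fq,\qquad \mathcal E=\int f\,u^\top QPQu .$$

Since $q\ge q_\ell$ on block $\ell$, we have $\bar D\ge D$. Also $\mathcal E>0$.

### B.3 The fourth moment

**Lemma B.1.** $Z\mathcal E\le6\kappa^2$.

*Proof.* Let $N_\ell=\hat J_\ell^\ast Q_\ell\hat J_\ell$, so that $N_S=J^\ast J/Z$. Dropping the index on $u$, $v$ and $X$,

$$N_\ell-N_{\ell-1}=\hat J_{\ell-1}^\ast\big[Q_\ell uv^\top\otimes X+vu^\top Q_\ell\otimes X^\ast+q_\ell\,vv^\top\otimes(X^\ast X-1)\big]\hat J_{\ell-1}.$$

By (F1), each of the three terms is orthogonal to all matrices over the algebra of $X_1,\dots,X_{\ell-1}$. They are orthogonal to one another by the symmetry $X\mapsto e^{i\theta}X$.

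Set $\varepsilon_\ell=f_\ell\,u^\top Q_\ell P_{\ell-1}Q_\ell u$. By (F1), the squared norms of the three terms are $\varepsilon_\ell$, $\varepsilon_\ell$ and $d_\ell^2\|X^\ast X-1\|_2^2$. The last is at least $d_\ell^2$ by (H). Hence

$$\sum_\ell(2\varepsilon_\ell+d_\ell^2)\le\|N_S\|_2^2\le\kappa^2/Z .$$

During block $\ell$ we have $P\preceq P_{\ell-1}+f_\ell uu^\top$, and $Qu=Q_\ell u+\alpha c_\ell q_\ell v$ with $\alpha\in[0,1]$. Since $|c_\ell|<1$,

$$u^\top QPQu\le2u^\top Q_\ell P_{\ell-1}Q_\ell u+2f_\ell q_\ell^2+4f_\ell q_\ell^2 .$$

So block $\ell$ contributes at most $2\varepsilon_\ell+6d_\ell^2$ to $\mathcal E$. Summing over $\ell$ proves the lemma. ∎

### B.4 Forward volume

**Lemma B.2.** *For every $t>0$,*

$$t\bar D-t^2\mathcal E\le2n\log\Big(1+\frac{\sqrt{t\operatorname{tr}Q_0\operatorname{tr}P_S}}n\Big)\le2n\log\Big(1+\frac{\sqrt{tZ}}n\Big).$$

*Proof.* Since $0\prec Q\preceq Q_0$,

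$$(Q_0^{-1}+tP)^{-1}\succeq(Q^{-1}+tP)^{-1}\succeq Q-tQPQ .$$

The time derivative of $\log\det(Q_0^{-1}+tP)$ is therefore at least $tfq-t^2f\,u^\top QPQu$. Let $s_j$ be the singular values of $Q_0^{1/2}P_S^{1/2}$. Integrating gives

$$t\bar D-t^2\mathcal E\le\log\det(I+tQ_0P_S)\le2\sum_j\log(1+\sqrt t\,s_j).$$

Now use the concavity of the logarithm, the bound $\sum_js_j\le\sqrt{\operatorname{tr}Q_0\operatorname{tr}P_S}$, and (5). ∎

### B.5 Forward and inverse volume

The exact exponential rate comes from the following matrix inequality.

**Lemma B.3.** *Let $\rho\succeq0$ have trace $1$, let $z$ be a unit vector, and set $\beta=z^\top\rho z$. Then $G=2(1+\beta)\rho-2\rho^2$ satisfies $0\preceq G\preceq4\rho$ and $G\preceq I+zz^\top$.*

*Proof.* The first claim follows from $0\preceq\rho\preceq I$ and $0\le\beta\le1$.

Let $\lambda_i$ be the eigenvalues of $\rho$, and let $\chi=\operatorname{tr}\rho^2\le1$. For every $k$,

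$$1-\chi=2\sum_{i<j}\lambda_i\lambda_j\ge2\lambda_k(1-\lambda_k).$$

Thus $2\rho-2\rho^2\preceq(1-\chi)I$. For a unit vector $\xi$, the AM–GM and Cauchy–Schwarz inequalities give

$$2\beta\,\xi^\top\rho\xi\le\tfrac12\big[\operatorname{tr}\big(\rho(zz^\top+\xi\xi^\top)\big)\big]^2\le\chi\big(1+(z^\top\xi)^2\big).$$

Adding the two bounds yields $\xi^\top G\xi\le1+(z^\top\xi)^2$. ∎

We apply the lemma at each time, with

$$\rho=P^{1/2}QP^{1/2},\qquad z=P^{1/2}v/\sqrt f,\qquad y=\sqrt f\,P^{-1/2}u .$$

Then $y^\top\rho y=fq$ and $z^\top y=v^\top u$. The quantity $\chi=\operatorname{tr}(PQPQ)$ stays in $[0,1]$, and

$$\dot\chi=2f\,u^\top QPQu-2q\,v^\top PQPv=2y^\top\rho^2y-2\beta\,y^\top\rho y .$$

Hence $y^\top Gy=2fq-\dot\chi$, and

$$\int y^\top Gy\ge2\bar D-1.\tag{6}$$

*Proof of Theorem 2.3(1).* By Cauchy–Schwarz and Lemma B.3, the time derivative of $\log\det(PW)$ is

$$|y|^2+(u^\top Wu)(v^\top W^{-1}v)\ge|y|^2+(z^\top y)^2\ge y^\top Gy .$$

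So (6) gives

$$2D-1\le\log\det(BP_SB^\top)+\log\det(B^{-\top}W_SB^{-1}).$$

The first matrix has trace $nm_1$. The second has trace at most $nm_{-1}$, by (5). AM–GM bounds the right side by $n\log(m_1m_{-1})$, and $m_1m_{-1}\le\kappa^2$. ∎

Next we discount the eigenvalues of $PW$ that lie below $n$.

**Lemma B.4.** $\log(1+Z/n^2)\ge2\big(\sqrt{\bar D/n}-3\big)_+^2$.

*Proof.* Define

$$V=\tfrac1nP^{1/2}WP^{1/2},\qquad \Pi=(I+V)^{-1},\qquad H=(P^{-1}+W/n)^{-1}=P^{1/2}\Pi P^{1/2}.$$

Let $r=y^\top Vy=fw/n$. Differentiating the inverse that defines $H$ gives

$$P^{-1/2}\dot HP^{-1/2}=\Pi\,(yy^\top-r\,zz^\top)\,\Pi.\tag{7}$$

Split $y=y_1+y_2$, where $y_2=\Pi y$ and $y_1=(I-\Pi)y=\Pi Vy$.

*The part $y_1$.* Let $\Psi=\log\det(I+V)=\log\det P-\log\det H$, which is nonnegative. By (7),

$$\dot\Psi=y^\top(I-\Pi)y+r\,z^\top\Pi z .$$

The first term is at least $|y_1|^2$. For the second, Cauchy–Schwarz and $V\Pi V\preceq V$ give

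$$(z^\top y_1)^2\le(z^\top\Pi z)(y^\top V\Pi Vy)\le r\,z^\top\Pi z .$$

So $\dot\Psi\ge y_1^\top Gy_1$ by Lemma B.3. At the final time $\operatorname{tr}V\le Z/n$ by (5). Therefore

$$\int y_1^\top Gy_1\le n\log(1+Z/n^2).\tag{8}$$

*The part $y_2$.* Let $\Xi=\operatorname{tr}\big((P^{-1}-Q)H\big)=\operatorname{tr}\big((I-\rho)\Pi\big)$, which lies in $[0,n]$. By (7),

$$\dot\Xi=-y^\top\Pi y+q\,v^\top Hv+y_2^\top(I-\rho)y_2-r\,z^\top\Pi(I-\rho)\Pi z .$$

We have $|y_2|^2\le y^\top\Pi y$ and $H\preceq nW^{-1}\preceq nI$. Hence $\dot\Xi\le nq|v|^2-y_2^\top\rho y_2$. Also $\int q|v|^2\le\operatorname{tr}Q_0=1$. It follows that $\int y_2^\top\rho y_2\le2n$, and so

$$\int y_2^\top Gy_2\le8n.\tag{9}$$

Since $G\succeq0$, the triangle inequality combines (6), (8) and (9) into

$$\sqrt{2\bar D}\le1+\sqrt{n\log(1+Z/n^2)}+\sqrt{8n}.$$

Finally, $1+\sqrt{8n}\le3\sqrt{2n}$. ∎

### B.6 Completing the proofs

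*Proof of Theorem 2.3(2).* Put $T=\bar D/n$, $t=\bar D/(2\mathcal E)$ and $x=tT/4$. Lemma B.1 reads

$$\kappa^2\ge Z\bar D/(12t).\tag{10}$$

For this $t$, the left side of Lemma B.2 equals $t\bar D/2=2nx$. So $tZ\ge n^2(e^x-1)^2$. Substituting into (10) gives

$$\kappa^2\ge\frac{\bar D^3}{192}\Big(\frac{e^x-1}x\Big)^2.\tag{11}$$

Since $192<14^2$, this proves the claim for $\bar D$ when $T\le25$. Suppose now that $T>25$.

If $t\ge4$, then $x\ge T$. In this case (11) suffices, because

$$\frac{e^x-1}x\ge\frac{e^T}{1+T}\ge e^{(\sqrt T-5)^2}.$$

If $t<4$, we use Lemma B.4, which gives $Z\ge\frac12n^2e^{2(\sqrt T-3)^2}$. Then (10) yields

$$\kappa^2\ge\frac{\bar D^3}{96\,T^2}\,e^{2(\sqrt T-3)^2}\ge\frac{\bar D^3}{96}\,e^{2(\sqrt T-5)^2}.$$

The last step uses $4\sqrt T-16\ge\log T$ for $T\ge25$.

The claim thus holds for $\bar D$, and by monotonicity for $D\le\bar D$. ∎

*Proof of Proposition 2.4.* In our normalisation the hypothesis is $Z_{ab}\ge1$. Run the flow of $P$ and $Q$ from $P_0=aa^\top$ and $Q_S=B^\top bb^\top B/Z_{ab}$. As before, $\operatorname{tr}(PQ)=1$ and $\bar D\ge D_{ab}$. The trace identity gives $QPQ\preceq Q$, so $\mathcal E\le\bar D$.

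The proof of the first inequality of Lemma B.2 applies to any positive definite boundary values. By continuity it applies to these semidefinite ones. Furthermore,

$$\operatorname{tr}Q_0=\|b^\top J\|_2^2/Z_{ab}\le\kappa^2,\qquad \operatorname{tr}P_S\le\|Ja\|_2^2\le\kappa^2,$$

where the second bound uses $B^\top B\succeq I$. Taking $t=\frac12$ gives $D_{ab}\le8n\log(1+\kappa^2/n)$. Rearrange, and use $e^x-1\ge xe^{x/2}$ for $x\ge0$. ∎

## C The relay

*Proof of Theorem 2.5.* Constants $C$ depend only on $\|X\|$. Set

$$k=\min(n,\lceil D\rceil),\qquad h=\big\lceil(\sqrt{D/k}+3)^2\big\rceil\ge10,\qquad \gamma=\sqrt h/k,$$

$$\mu=(1+1/h)^{h^2/2}\le e^{h/2},\qquad g=e^{\gamma/2}/\mu .$$

Use $k$ streams and identity mixers. For $i=1,\dots,k$, apply:

- $h^2$ *residual blocks* with $v=e_i$ and $u=h^{-1/2}e_i$;
- then, if $i<k$, one *link* with $v=e_i$ and $u=g\,e_{i+1}$.

Let $R_i$ be the product of the $h^2$ factors $1+h^{-1/2}X_\ell$ on stream $i$, so that $\|R_i\|_2=\mu$. Let $L_i$ be the branch Jacobian of link $i$, and put $U_i=L_iR_i/\mu$. Then $J$ is lower triangular and $J^{-1}$ is bidiagonal, with

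$$J_{ji}=e^{\gamma(j-i)/2}R_jU_{j-1}\cdots U_i\quad(j\ge i),$$

$$(J^{-1})_{ii}=R_i^{-1},\qquad (J^{-1})_{i+1,i}=-gL_i .$$

**Depth.** The entry $(j,i)$ carries energy $\mu^2e^{\gamma(j-i)}$. Under these weights, $i-1$ and $k-j$ are distributed as two independent geometric variables of ratio $e^{-\gamma}$, conditioned on their sum being less than $k$. This conditioning can only lower the mean of the sum. Hence

$$\mathbb E(j-i+1)\ge k-\frac2{e^\gamma-1}\ge k\big(1-2/\sqrt h\big).$$

Given the entry, each residual block on streams $i,\dots,j$ lies on the path with probability $1/(h+1)$. The effective depth is therefore at least

$$\frac{h^2}{h+1}\,k\big(1-2/\sqrt h\big)\ge k\big(h-3\sqrt h\big)\ge D .$$

**Residual segments.** Let $\Phi=\sum_m\Phi_m$ be a series in the branches, with $\Phi_m$ homogeneous of degree $m$. Put $s=1+1/h$, so that $\sum_m(m+1)s^{-m}=(h+1)^2$. By (F3) and Cauchy–Schwarz,

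$$\|\Phi\|\le C\sum_m\sqrt{m+1}\,\|\Phi_m\|_2\le C(h+1)\Big(\sum_ms^m\|\Phi_m\|_2^2\Big)^{1/2}.$$

For $\Phi=R_i$, the last sum is $(1+s/h)^{h^2}\le e\mu^2$.

For $\Phi=R_i^{-1}$, expand each factor as a geometric series. These converge in norm because $X$ has spectral radius $1$. The sum is then $(1-s/h)^{-h^2}\le e^{h+3}$. Thus

$$\|R_i\|\le Ch\mu,\qquad \|R_i^{-1}\|\le Che^{h/2}.$$

**Links.** The $U_i$ are $\ast$-free and identically distributed, and they are $R$-diagonal by (F2). They satisfy $\|U_i\|_2=1$ and $\|U_i\|\le Ch$. So (F3) gives $\|U_{j-1}\cdots U_i\|\le Ch^2\sqrt k$. Therefore

$$\|J\|\le k\max_{i,j}\|J_{ji}\|\le Ck^{3/2}h^3e^{(h+\sqrt h)/2},$$

$$\|J^{-1}\|\le\|R_1^{-1}\|+g\|X\|\le Che^{h/2}.$$

Finally, $k\le2D$ and $D/k\le D/n+1$, so $h\le D/n+O(1+\sqrt{D/n})$. This gives the stated bound on $\kappa$. The number of blocks is at most $k(h^2+1)=O(D+D^2/n)$. ∎

## D Mixer families

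*Proof of Theorem 3.1.*

**Part 1.** Choose an orthonormal basis $\zeta_1,\dots,\zeta_k$ with $\zeta_1=\mathbf 1/\sqrt k$. Let $O$ be the orthogonal cyclic shift $O\zeta_{i+1}=\zeta_i$. In the relay, take

- $(A,u,v)=(I,h^{-1/2}\zeta_1,\zeta_1)$ for residual blocks;
- $(A,u,v)=(O,g\zeta_1,\zeta_1)$ for links.

All gates are uniform and positive. Since $O^{-i}\zeta_1=\zeta_{i+1}$, the change of gates in (3) turns this stack into the relay in the basis $(\zeta_i)$, followed by $B=O^{k-1}$. Orthogonal factors change neither $D$ nor $\kappa$.

**Part 2.** Every block preserves the splitting $\mathbb R\mathbf 1\oplus\mathbf 1^\perp$, and no branch acts on $\mathbf 1^\perp$. So $J=J'\oplus B|_{\mathbf 1^\perp}$, where $J'$ is a single-stream stack. The second summand adds weight only to the empty path. Hence $D\le D(J')$ and $\kappa\ge\kappa(J')$. Apply Theorem 2.3(1) with $n=1$.

**Part 3.** Assume $\kappa<\infty$, and use the original gates. Put

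$$\bar u_\ell=\mathbf 1^\top u_\ell,\qquad \underline v_\ell=\min_i(v_\ell)_i,\qquad \sigma_\ell=\bar u_\ell\,\underline v_\ell .$$

For $j<\ell$, let $K_{\ell j}=v_\ell^\top A_{\ell-1}\cdots A_{j+1}u_j$. Bistochastic matrices preserve nonnegativity and coordinate sums, so

$$\underline v_\ell\bar u_j\le K_{\ell j}\le\Gamma\,\underline v_\ell\bar u_j.\tag{12}$$

For $\omega=\{\ell_1<\dots<\ell_m\}$ we have

$$M_\omega=\Big(\prod_{i<m}K_{\ell_{i+1}\ell_i}\Big)\,A_S\cdots A_{\ell_m+1}\,u_{\ell_m}v_{\ell_1}^\top\,A_{\ell_1-1}\cdots A_1 .$$

Let $\eta_\ell$ be the probability that $\ell$ lies on the path and is neither its first nor its last element. By (12), $K_{i\ell}K_{\ell j}\le\Gamma^2\sigma_\ell K_{ij}$ for $j<\ell<i$. Deleting $\ell$ maps these paths injectively to paths that avoid $\ell$. So $\eta_\ell\le\Gamma^4\sigma_\ell^2(1-\eta_\ell)$, and

$$D\le2+\sum_\ell\eta_\ell\le2+\Gamma^4\sum_\ell\frac{\sigma_\ell^2}{1+\sigma_\ell^2}\le2+\Gamma^4\sum_\ell\log(1+\sigma_\ell^2).$$

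Again by (12), $\frac1n\mathbf 1^\top M_\omega\mathbf 1\ge\prod_{\ell\in\omega}\sigma_\ell$. Hence

$$\|J\|^2\ge\big\|\tfrac1n\mathbf 1^\top J\mathbf 1\big\|_2^2\ge\prod_\ell(1+\sigma_\ell^2).$$

By (4), $\mathsf E[J^{-1}]=B^{-1}$. This matrix fixes $\mathbf 1$, so $\|J^{-1}\|\ge1$. Therefore $D\le2+2\Gamma^4\log\kappa$. ∎

## E ReLU branches

Let $F(\xi)=\Theta_{\rm out}\operatorname{ReLU}(\Theta_{\rm in}\xi)$, with hidden width $p_{\rm hid}$ proportional to $p$. The weights are independent centred Gaussians, of variance $2/p$ in $\Theta_{\rm in}$ and $1/p_{\rm hid}$ in $\Theta_{\rm out}$. Different blocks have independent weights. We omit branches whose read vanishes identically.

**Hypothesis (H).** Given the branch input $\xi\neq0$, the activation mask depends only on $\Theta_{\rm in}\xi$. It consists of fair bits that are independent of all earlier blocks. Resampling $\Theta_{\rm in}$ in the direction $\xi$ makes it independent of the mask, and changes the branch Jacobian by rank at most one.

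Up to these rank-one terms, the branch Jacobians are thus independent and orthogonally invariant on both sides. They converge to $\ast$-free $R$-diagonal elements (Collins and Śniady, 2006).

Each has the law of a square Gaussian matrix times an independent positive semidefinite matrix. Its limit is therefore $X=cY$, where $c$ is circular and $Y\ge0$ is free from $c$, with $\tau(Y^2)=1$. This element is not invertible, and $\tau((X^\ast X)^2)=1+\tau(Y^4)\ge2$. A Gaussian linear branch is the case $Y=1$.

*Proof of Proposition 2.2.* Put $\varrho=\cos\theta$, and let $\Sigma_\ell(\varrho)$ be the limit of $x_\ell x_\ell'^\top/p$. The law of large numbers, applied block by block, gives $\Sigma_0=\varrho I$ and

$$\Sigma_\ell=A_\ell\Sigma_{\ell-1}A_\ell^\top+f_\ell\,\varphi(\varrho_\ell)\,u_\ell u_\ell^\top,$$

where

$$f_\ell=v_\ell^\top\Sigma_{\ell-1}(1)v_\ell,\qquad \varrho_\ell=v_\ell^\top\Sigma_{\ell-1}(\varrho)v_\ell/f_\ell .$$

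Here $\varphi(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ is the arc-cosine kernel (Cho and Saul, 2009). It satisfies $\varphi(1)=1$, $\varphi(\varrho)\ge\varrho$ and $\varphi'(\cos\theta)=1-\theta/\pi$.

By induction $\Sigma_\ell(\varrho)\succeq\varrho\,\Sigma_\ell(1)$. So $\theta_\ell:=\arccos\varrho_\ell\le\theta$.

We have $\mathcal K=\operatorname{tr}\Sigma_S(\varrho)/Z$. Differentiating the recursion in $\varrho$ and expanding over paths gives

$$\frac{d\mathcal K}{d\varrho}=\mathbb E\prod_{\ell\in\omega}\Big(1-\frac{\theta_\ell}\pi\Big)\in\Big[1-\frac{D\theta}\pi,\ 1\Big].$$

At $\varrho=1$, the differentiated recursion coincides with that of $\Sigma_\ell(1)$. Hence $d\varrho_\ell/d\varrho=1$ there, and $\theta_\ell=\theta+o(\theta)$. It follows that $d\mathcal K/d\varrho=1-D\theta/\pi+o(\theta)$.

Both claims follow by integrating $1-d\mathcal K/d\varrho$ against $\sin\theta\,d\theta$, starting from $\mathcal K(0)=1$. ∎
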